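\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\T{\mathrm{T}}
\def\i{\mathrm{i}}
\def\d{\mathrm{d}}
\def\HS{\mathrm{HS}}
\def\Tr{\operatorname{Tr}}
\def\bTr{\operatorname{bTr}}
\def\diag{\operatorname{diag}}
\def\Im{\operatorname{Im}}

\begin{document}

\title{Spectrum of deep-Hebbian neural networks at pattern-dependent operating points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The local dynamics of a recurrent network that stores a sequence of patterns is governed by its Jacobian matrix. For deep-Hebbian networks, Jiang, Chen, Hou and Huang derived the eigenvalue density of this matrix by an annealed calculation, treating the network state as independent of the patterns. The states that a network visits do depend on the patterns. We prove that the formula extends to such states for the tanh network with $N$ neurons and a proportional number of patterns with i.i.d.\ sub-Gaussian entries, binary entries included. With probability tending to one, the formula fails on at most an exponentially small fraction of every cube of states whose side lies between $\exp(-N^\beta)$ and $1$, where $\beta<1/2$, and whose center has norm at most $N^{2/3}$. Consequently it holds along trajectories up to time $N^\beta$ if the initial state carries Gaussian noise of amplitude $\exp(-N^\beta)$, and at each late time if the dynamics carries such noise. If the pattern entries also have a bounded density, it holds simultaneously at every fixed point. All results concern the bulk density, not the extreme eigenvalues.
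\end{abstract}

\maketitle

\section{Introduction}
Recurrent circuits can replay activity patterns in the order in which they were learned. A classical explanation is a temporally asymmetric Hebbian rule, which links each pattern to its neighbor in the sequence~\cite{SK,GPB}. Jiang, Chen, Hou and Huang~\cite{JCHH} extended this rule to an arbitrary temporal depth. Their main result is a set of self-consistent equations for the eigenvalue density of the Jacobian matrix. The operating point enters these equations only through the distribution of the neuronal gains.

Two steps of that derivation are not proved. One is an annealed approximation. The other is the local chaos hypothesis~\cite{Cessac}, under which a state produced by the dynamics is treated as independent of the couplings. The second step is needed whenever the formula is applied to the running network. It is delicate, since a retrieval state is strongly correlated with the patterns, and since the spectrum of a non-normal matrix can change macroscopically under an exponentially small perturbation~\cite{Sniady,GWZ}.

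Rigorous results are available for related matrices that contain no state. Bose and Hachem~\cite{BH} bounded the least singular value of shifted matrices of the Hebbian form and found the limiting density for the cyclic shift. Yao and Yuan~\cite{YY} treated general lags. Both works exclude real entries. More recently, convergence of the eigenvalue distribution was proved for all polynomials in GUE matrices by Collins et al.~\cite{CKMYZ}, and for all polynomials in i.i.d.\ matrices and their adjoints by Han~\cite{Han}, assuming a bounded density and $2+\varepsilon$ moments. These theorems do not allow a diagonal factor that is determined by the random matrix. For networks with independent Gaussian couplings, the spectrum at fixed points has been computed by the Kac--Rice method~\cite{Stub}, and the independence of gains and couplings along trajectories is still used as a mean-field replacement~\cite{WD}.

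In this work, we remove both steps for the tanh network with i.i.d.\ sub-Gaussian pattern entries. We show that, for typical patterns, the states that violate the formula are exponentially rare in every small cube of the relevant part of phase space, down to cubes of side $\exp(-N^\beta)$ with $\beta<1/2$. This requires no density for the patterns and so covers the binary model of Ref.~\cite{JCHH}. It yields the formula along the network's own trajectories, given noise of that tiny size. For patterns with a bounded density, we also obtain the formula at all fixed points at once, with no noise. We know of no earlier proof of the formula at pattern-dependent states, even for Gaussian patterns.

\section{Model}
The synaptic currents $r\in\R^N$ evolve according to
\begin{equation}\label{dyn}
\frac{\d r}{\d t}=-r+J\Phi(r)+I,
\end{equation}
where $\Phi=\tanh$ acts entrywise and $I$ is a constant input, which may be zero. The deep-Hebbian couplings built from a cyclic sequence of $P$ patterns are
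\begin{equation}
J_{ij}=\frac1N\sum_{\mu=1}^P\Big(c\,\xi_i^\mu\xi_j^\mu+\gamma\sum_{l=1}^d\xi_i^\mu\xi_j^{\mu+l}\Big).
\end{equation}
Let $\xi$ be the $P\times N$ pattern matrix and put $Y=\xi/\sqrt N$. Then
\begin{equation}
J=Y^\T XY
\end{equation}
with a circulant matrix $X$. Throughout the paper we assume only the following, for some constant $b\ge1$.
\begin{itemize}
\item[(H1)] The entries of $\xi$ are real and i.i.d., with mean zero, variance one and $\E e^{(\xi_i^\mu)^2/b^2}\le2$. Their law may depend on $N$. The load $P/N$ tends to $\alpha\in(0,\infty)$.
\item[(H2)] The matrix $X$ is deterministic, real and normal, with $\|X\|\le b$. Its empirical eigenvalue distribution converges to a law $\kappa\ne\delta_0$.
\item[(H3)] The input is deterministic, with $\|I\|\le b\sqrt N$.
\end{itemize}
Binary and Gaussian patterns satisfy (H1). Every deep-Hebbian rule with fixed $d\ge1$ and $(c,\gamma)\ne(0,0)$ satisfies (H2), and $\kappa$ is then the law of $c+\gamma\sum_{l=1}^de^{-\i l\theta}$ for uniform $\theta$.

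The letters $a$ and $C$ denote small and large positive constants that do not depend on $N$ and may change from line to line. All estimates are asserted for sufficiently large $N$.

\section{Linearized recurrent dynamics}
The Jacobian of Eq.~\eqref{dyn} at a state $r$ is $-1+J\Gamma_r$, where $\Gamma_r=\diag(g_1,\dots,g_N)$ collects the gains $g_i=\Phi'(r_i)\in(0,1]$. We write $\mu_r$ for the empirical eigenvalue distribution of the shifted Jacobian $J\Gamma_r$, and $\nu_r$ for the empirical distribution of the gains.

\subsection{Predicted spectrum of the Jacobian matrix}
Let $\nu$ be a probability measure on $[0,1]$. For $w\in\C$ and $\Im\zeta>0$, define
\[
Q=\begin{pmatrix}\zeta&w\\ \bar w&\zeta\end{pmatrix},\qquad
D_g=\begin{pmatrix}1&0\\0&g\end{pmatrix},\qquad
L_\Lambda=\begin{pmatrix}0&\Lambda\\ \bar\Lambda&0\end{pmatrix}.
\]
Angular brackets denote averages over $g\sim\nu$ or $\Lambda\sim\kappa$. Consider the $2\times2$ equations
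\begin{equation}\label{sc}
T=\big\langle D_g(Q-D_g\Sigma D_g)^{-1}D_g\big\rangle,\qquad
\Sigma=\alpha\big\langle L_\Lambda(1-TL_\Lambda)^{-1}\big\rangle .
\end{equation}
For large $\Im\zeta$, substituting the second equation into the first gives a contraction of the ball $\|T\|\le1/(2b)$, so there is a unique solution in that ball.

\begin{proposition}\label{prop}
This solution continues analytically to $\Im\zeta>0$. Let $G_\epsilon(w)$ be the $(2,1)$ entry of $\langle(Q-D_g\Sigma D_g)^{-1}\rangle$ at $\zeta=\i\epsilon$. Then
\[
\rho_\nu=\lim_{\epsilon\to0^+}\frac1\pi\frac{\partial G_\epsilon}{\partial\bar w}
\]
exists in the sense of distributions and is a compactly supported probability measure.
\end{proposition}

The proof is in Appendix~\ref{appB}. The measure $\rho_\nu$ is the prediction of Ref.~\cite{JCHH}. To see this, write at $\zeta=\i\epsilon$
\[
\Sigma=\begin{pmatrix}-\i\Sigma_1&s\\ \bar s&-\i\Sigma_2\end{pmatrix},\qquad
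T=\begin{pmatrix}-\i T_1&\bar t\\ t&-\i T_2\end{pmatrix}.
\]
Put $q=|w-gs|^2+(\epsilon+\Sigma_1)(\epsilon+g^2\Sigma_2)$ and $p=|1-\Lambda t|^2+|\Lambda|^2T_1T_2$. Then $G_\epsilon=\langle(\bar w-g\bar s)/q\rangle$, and Eq.~\eqref{sc} becomes
\begin{gather*}
T_1=\Big\langle\frac{\epsilon+g^2\Sigma_2}{q}\Big\rangle,\qquad
T_2=\Big\langle\frac{g^2(\epsilon+\Sigma_1)}{q}\Big\rangle,\qquad
t=\Big\langle\frac{g(\bar w-g\bar s)}{q}\Big\rangle,\\
(\Sigma_1,\Sigma_2)=\alpha\Big\langle\frac{|\Lambda|^2}{p}\Big\rangle(T_2,T_1),\qquad
s=\alpha\Big\langle\frac{\Lambda-|\Lambda|^2\bar t}{p}\Big\rangle .
\end{gather*}
Setting $\epsilon=0$ with $\Sigma_2\ne0$ gives
\[
\alpha\langle g^2/q\rangle\langle|\Lambda|^2/p\rangle=1,\qquad
\alpha\langle g^2/q\rangle\langle\Lambda/p\rangle=w\langle g/q\rangle .
\]
These are the density equations of Ref.~\cite{JCHH}, whose variables $\hat t'$ and $u'v$ correspond to $-\bar s$ and $T_1T_2$.

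\subsection{Spectrum near an arbitrary operating point}
Fix $\delta>0$. We call a state $r$ \emph{exceptional} if the bounded Lipschitz distance between $\mu_r$ and $\rho_{\nu_r}$ exceeds $\delta$. The comparison uses the actual gains of the state, so no Gaussian law is assumed for the currents. The set of exceptional states depends on the patterns. Our main result bounds it everywhere at once.

\begin{theorem}\label{main}
Assume (H1) and (H2), and fix $\delta>0$ and $0<\beta<1/2$. There are $a>0$ and events $\mathcal E_N$, determined by the patterns, such that $\Pr(\mathcal E_N)\to1$ and the following holds on $\mathcal E_N$. In every axis-parallel cube with side $\eta\in[e^{-N^\beta},1]$ and center of norm at most $N^{2/3}$, the exceptional states occupy a fraction at most $e^{-aN}$ of the volume.
\end{theorem}

The cube may be chosen with full knowledge of the patterns, for example around a stored pattern or a fixed point. The bound on the center is harmless, because Eq.~\eqref{dyn} drives every state into a ball of radius $C\sqrt N$.

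The proof follows Girko's Hermitization~\cite{BC}. Appendix~\ref{appB} controls all but the smallest $\sqrt N\ln N$ singular values of $J\Gamma_r-w$, uniformly over all states. The remaining singular values are treated in Appendix~\ref{appC} by a deterministic argument. If $\det(J\Gamma-w)$ has no zero near some complex diagonal matrix $\Gamma$, then a diagonal similarity makes the resolvent polynomially bounded. This similarity cannot be too ill conditioned, because every cut of the network carries many strong couplings. It follows that, at every state, some derivative of low order of the determinant with respect to the gains is large. A small random change of the state therefore restores the determinant.

Regularization by noise usually relies on $N^2$ noise variables~\cite{Sniady,GWZ}, whereas here only the $N$ currents vary. Derivatives of a determinant are also used to control an inverse in Ref.~\cite{Han}, where they are taken with respect to all the random entries.

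\section{Trajectories, steady states and fixed points}
We now apply Theorem~\ref{main} to states generated by the network. In the next statement the patterns are held fixed, $z$ is a standard Gaussian vector, and $B_t$ is a standard Brownian motion in $\R^N$.

\begin{corollary}\label{cor}
Assume (H1)--(H3), fix $\delta>0$ and $0<\beta<1/2$, and let $e^{-N^\beta}\le\sigma\le b$. For all patterns in $\mathcal E_N$, the following hold.
\begin{itemize}
\item[(a)] Let $r(t)$ solve Eq.~\eqref{dyn} with $r(0)=r_0+\sigma z$, where $r_0$ may depend on the patterns and $\|r_0\|\le N^{3/5}$. For each $0\le t\le N^\beta$, the state $r(t)$ is exceptional with probability at most $e^{-aN}$.
\item[(b)] Let $\d r=(-r+J\Phi(r)+I)\,\d t+\sigma\,\d B_t$ with $\|r(0)\|\le b\sqrt N$. For each $t\ge1$, and also under the stationary law, the state is exceptional with probability at most $CN^{-1/5}$.
\item[(c)] Replace the input in Eq.~\eqref{dyn} by $I+\sigma z$. The mean number of exceptional fixed points is at most $e^{-aN}$ times the mean number of all fixed points, both means being taken over $z$.
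\end{itemize}
\end{corollary}

Part (a) includes sequence retrieval from the cue $r_0=\xi^1$, with arbitrary deep-Hebbian parameters and binary patterns. At $t=0$ and $r_0=0$ it includes the independent Gaussian currents considered in Ref.~\cite{JCHH}. Part (b) gives the steady-state formula for which that work invokes local chaos, under a noise that is weaker than any power of $N$. The proofs are in Appendix~\ref{appD}.

When the patterns have a density, no auxiliary randomness is needed at fixed points.

\begin{theorem}\label{dens}
Assume (H1)--(H3) and fix $\delta>0$. Suppose that the pattern entries have a density bounded by $M=\exp(N^{1/3})$.
\begin{itemize}
\item[(a)] For each deterministic state $r$, the probability that $\mathcal E_N$ occurs and $r$ is exceptional is at most $\exp(-aN^2/\ln^3N)$.
\item[(b)] The same bound holds for the probability that $\mathcal E_N$ occurs and Eq.~\eqref{dyn} has an exceptional fixed point.
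\end{itemize}
In particular, the largest distance between $\mu_r$ and $\rho_{\nu_r}$ over all fixed points tends to zero in probability.
\end{theorem}

This covers Gaussian patterns, and binary patterns blurred by Gaussian noise of size $\exp(-N^{1/3})$ and rescaled to unit variance. A union bound in (a) gives the formula simultaneously at all states in a fixed numerical format with at most $N/\ln^4N$ bits per neuron. The proof is in Appendix~\ref{appE}.

\section{Conclusion}
We have shown that the spectral formula for deep-Hebbian networks needs neither the annealed approximation nor independence between state and patterns. For binary patterns it holds along trajectories and in the steady state under very weak noise. For patterns with a bounded density it also holds at every fixed point.

Several questions are left open. For exactly binary patterns, our results do not cover a single prescribed state such as $r=0$, and Corollary~\ref{cor}(c) is a statement about mean numbers of fixed points. Without noise in the dynamics, Corollary~\ref{cor} is limited to times $N^\beta$ with $\beta<1/2$. Finally, the density does not see isolated eigenvalues, so we make no claim about the right edge of the spectrum.

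\appendix

\section{Useful probability estimates}\label{appA}
Singular values of a square matrix are listed in increasing order, $s_1\le s_2\le\cdots$. For index sets $S$ and $S'$, $Y_S$ consists of the columns in $S$, and $A_{SS'}$ is a block of $A$. We use three standard facts.

(i) There is a constant $C_0$ such that $\Pr(\|Y\|>C_0)\le e^{-aN}$~\cite{Ver}. On the complementary event, $\|J\|\le R:=bC_0^2$.

(ii) The Hanson--Wright inequality~\cite{RV} states that, for a vector $x$ with independent entries as in (H1) and a deterministic matrix $A$,
\[
\Pr\big(|x^\T Ax-\Tr A|>t\big)\le4\exp\big[-a\min\big(t^2/\|A\|_\HS^2,\ t/\|A\|\big)\big].
\]
Taking $A$ to be the direct sum of $|S|$ copies of $BB^\dagger$, for a deterministic $B$ with $P$ rows, gives
\begin{equation}\label{HW}
\Pr\Big(\|Y_S^\T B\|_\HS^2<\frac{|S|}{2N}\|B\|_\HS^2\Big)\le4\exp\Big(-a|S|\frac{\|B\|_\HS^2}{\|B\|^2}\Big).
\end{equation}

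(iii) Talagrand's inequality~\cite{Tal} states that a convex $\lambda$-Lipschitz function of independent variables in $[-L,L]$ differs from its median by more than $t$ with probability at most $4\exp(-at^2/\lambda^2L^2)$.

\section{Eigenvalue potential for all gains}\label{appB}
Let $\mathscr G$ be the set of diagonal matrices with entries in $[0,1]$, and let $\nu_\Gamma$ be the empirical law of the entries of $\Gamma\in\mathscr G$. Put $k_0=\lceil\sqrt N\ln N\rceil$ and $\mathcal A_\tau=\{w:\tau\le|w|\le1/\tau\}$.

\subsection{Intermediate singular values}
The next proof selects rows by volume sampling~\cite{AB}. A related use of row selection appears in Ref.~\cite{Nguyen}.

\begin{lemma}\label{inter}
For each $\tau>0$ there is $a_1>0$ such that, with probability tending to one,
\[
s_k(J\Gamma-w)\ge a_1k/N\qquad\text{for all }\Gamma\in\mathscr G,\ w\in\mathcal A_\tau,\ k_0\le k\le N .
\]
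\end{lemma}

\begin{proof}
First fix $\Gamma,w,k$. Put $A=J\Gamma-w$, $m=\lfloor k/2\rfloor$ and $\varepsilon=2a_1k/N$, with $a_1\le\tau/4$. Suppose that $\|Y\|\le C_0$ and $s_k(A)\le\varepsilon$. Then some orthogonal projection $\Pi$ of rank $k$ satisfies $\|\Pi A\|\le\varepsilon$. Summing over sets of size $m$,
\[
\sum_S\det\Pi_{SS}=\binom km,\qquad
\sum_S\sum_{i\in S}\det\Pi_{S\setminus i,S\setminus i}=(N-m+1)\binom k{m-1}.
\]
The ratio of the second sum to the first is at most $N$. Hence, for some $S$, the block $\Pi_{SS}$ is invertible and $\Tr\Pi_{SS}^{-1}\le N$. Let $Z$ be $\Pi_{SS}^{-1}$ times the rows of $\Pi$ indexed by $S$. Its columns in $S$ form the identity, $Z=Z\Pi$, and $\|Z\|_\HS^2\le N$.

The block $A'=A_{S^cS^c}$ depends only on $Y_{S^c}$. It satisfies $s_m(A')\le\varepsilon$, since a space of dimension $k$ contains $k-m\ge m$ independent vectors that vanish on $S$. Choose a matrix $V$ with $m$ orthonormal columns, as a function of $A'$, such that $\|A'V\|\le\varepsilon$. The columns of $ZA$ in $S^c$, multiplied by $V$, equal $A_{SS^c}V+Z_{S^c}A'V$. Therefore
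\begin{equation}\label{rows}
\|Y_S^\T B\|_\HS=\|A_{SS^c}V\|_\HS\le2\varepsilon\sqrt N,\qquad B=XY_{S^c}\Gamma_{S^cS^c}V .
\end{equation}
Since $Y_{S^c}^\T B=wV+A'V$, the singular values of $B$ lie in $[\tau/2C_0,\,bC_0]$. Condition on $Y_{S^c}$. For small $a_1$, Eq.~\eqref{HW} shows that Eq.~\eqref{rows} has probability at most $4e^{-ak^2}\le4e^{-aN\ln^2N}$.

This allows a union bound over $S$, $k$ and an $N^{-2}$-net of $\mathscr G\times\mathcal A_\tau$ with $e^{CN\ln N}$ points. Passing from the net to an arbitrary point changes $s_k$ by at most $CN^{-2}$.
\end{proof}

\subsection{Regularized potential}
Define
\[
U_\epsilon(\Gamma,w)=\frac1{2N}\ln\det\big[(J\Gamma-w)^\dagger(J\Gamma-w)+\epsilon^2\big].
\]

\begin{lemma}\label{reg}
The solution of Eq.~\eqref{sc} continues analytically to $\Im\zeta>0$. For each $\epsilon>0$ there is a continuous function $u_\epsilon(\nu,w)$, with $2\partial_wu_\epsilon=G_\epsilon$, such that for each compact set $\mathcal K\subset\C$,
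\[
\sup_{\Gamma\in\mathscr G,\,w\in\mathcal K}|U_\epsilon(\Gamma,w)-u_\epsilon(\nu_\Gamma,w)|\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
We work on the event $\|Y\|\le C_0$.

\emph{Deterministic gains.} Fix $w$ and a deterministic sequence with $\nu_\Gamma\to\nu$. We use the cavity method of Ref.~\cite{SB} with $2\times2$ blocks. Put
\[
H=\begin{pmatrix}0&J\Gamma\\ \Gamma J^\T&0\end{pmatrix},\qquad
\mathcal X=\begin{pmatrix}0&X\\X^\T&0\end{pmatrix},\qquad
\mathcal G=(Q\otimes1-H)^{-1}.
\]
Let $y_i$ be the $i$th column of $Y$, $\hat y_i=1_2\otimes y_i$ and $D_i=D_{g_i}$. The $2\times2$ block of $H$ for neurons $i,j$ is $D_i\hat y_i^\T\mathcal X\hat y_jD_j$. For large $\Im\zeta$, define by a Neumann series
\[
\mathcal M=\mathcal X(1-\mathcal W\mathcal X)^{-1},\qquad
\mathcal W=\sum_i\hat y_iD_iQ^{-1}D_i\hat y_i^\T .
\]
Define $\mathcal M^{(i)}$ in the same way with neuron $i$ omitted. The Schur complement and resolvent identities give
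\[
\mathcal G_{ii}=\big(Q-D_i\hat y_i^\T\mathcal M^{(i)}\hat y_iD_i\big)^{-1},\qquad
\mathcal M\mathcal W=\sum_i\mathcal M^{(i)}\hat y_iD_i\mathcal G_{ii}D_i\hat y_i^\T .
\]
Let $\bTr$ denote the $2\times2$ matrix of traces of the four blocks, and set
\[
\Sigma_N=\frac1N\bTr\mathcal M,\qquad T_N=\frac1N\sum_iD_i\mathcal G_{ii}D_i .
\]
The matrix $\mathcal M^{(i)}$ is bounded, is independent of $y_i$, and differs from $\mathcal M$ by rank at most two. By fact (ii), for each bounded deterministic $B$,
\[
\hat y_i^\T B\mathcal M^{(i)}\hat y_i=N^{-1}\bTr(B\mathcal M)+o(1)
\]
in probability, uniformly in $i$. Taking $B=1$ shows that $(T_N,\Sigma_N)$ satisfies the first equation in \eqref{sc} up to $o(1)$. Using $\mathcal M=\mathcal X+\mathcal M\mathcal W\mathcal X$, we also obtain
\[
N^{-1}\Tr\big[\mathcal M\big(1-(T_N\otimes1)\mathcal X\big)B\big]=N^{-1}\Tr[\mathcal XB]+o(1).
\]
Take $B=(1-(T\otimes1)\mathcal X)^{-1}(e\otimes1)$, where $e$ is a $2\times2$ matrix unit. By equicontinuity the estimate is uniform in $\|T\|\le1/(2b)$, so we may put $T=T_N$. Since $X$ is normal, the result is the second equation in \eqref{sc} up to $o(1)$. The contraction property now shows that $T_N$, $\Sigma_N$ and $N^{-1}\sum_i\mathcal G_{ii}$ converge to $T$, $\Sigma$ and $\langle(Q-D_g\Sigma D_g)^{-1}\rangle$.

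These three quantities are analytic and locally bounded on $\Im\zeta>0$. For $\Sigma_N$ this follows from $\mathcal M=\mathcal X+\mathcal X\mathcal Y\mathcal G\mathcal Y^\T\mathcal X$, with $\mathcal Y=\diag(Y,Y\Gamma)$. By Vitali's theorem they converge on the whole half-plane. The limits obey $\Im\Sigma\le0$. They also obey $\Im T<0$ unless $\nu=\delta_0$, in which case $TL_\Lambda$ is nilpotent. Thus the inverses in Eq.~\eqref{sc} exist and the equations persist. The form of $T$ and $\Sigma$ at $\zeta=\i\epsilon$ used in the main text is inherited from $\mathcal G$.

The normalized trace of $\mathcal G$ is the Stieltjes transform of the symmetrized singular value distribution of $J\Gamma-w$. Hence $U_\epsilon$ converges in probability to a limit $u_\epsilon(\nu,w)$. This holds along every sequence with $\nu_\Gamma\to\nu$, so a diagonal argument gives continuity in $\nu$. Moreover, $U_\epsilon$ is Lipschitz in $w$, and $2\partial_wU_\epsilon=N^{-1}\sum_i(\mathcal G_{ii})_{21}$ at $\zeta=\i\epsilon$. This gives $2\partial_wu_\epsilon=G_\epsilon$.

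\emph{Uniformity.} We use concentration by convexity, as in Ref.~\cite{GZ}. At $\zeta=\i\epsilon$ we have $U_\epsilon=(2N)^{-1}\ln|\det(Q\otimes1-H)|$ and $\|\mathcal G\|\le1/\epsilon$. Differentiating twice shows that, on the convex set $\|Y\|\le C_0$, the gradient of $U_\epsilon$ in $Y$ is at most $C/\sqrt N$ and its Hessian is at most $C/N$.

Thus $U_\epsilon$ is the difference of $U_\epsilon+C\|Y\|_\HS^2/N$ and $C\|Y\|_\HS^2/N$. Both are convex and $C/N$-Lipschitz in $\xi$ on this set, and both extend to all matrices with these properties. Truncating the entries of $\xi$ at $\ln N$ changes nothing, with probability tending to one. By fact (iii), outside one event of vanishing probability that does not depend on $\Gamma$, the value $U_\epsilon(\Gamma,w)$ is within $t$ of a constant except with probability $8e^{-at^2N^2/\ln^2N}$.

By the first step and compactness of the set of measures $\nu$, this constant is $u_\epsilon(\nu_\Gamma,w)+o(1)$, uniformly in $\Gamma$. A union bound over an $N^{-1}$-net of $\mathscr G$ and a finite net of $\mathcal K$ completes the proof, since $U_\epsilon$ is Lipschitz in $\Gamma$ and $w$.
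\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By the Cauchy--Binet formula, $U_\epsilon$ is a multiple of the logarithm of a sum of squared moduli of polynomials in $w$. It is therefore subharmonic, and so are $u_\epsilon$ and the decreasing limit $u=\lim_{\epsilon\to0}u_\epsilon$. For $|w|>R$, $U_\epsilon$ is within $\epsilon^2/(|w|-R)^2$ of the harmonic function $U_0=\ln|w|+O(1/|w|)$. Hence $u(\nu,\cdot)$ is the logarithmic potential of a probability measure on the disk $|w|\le R$. This measure is $(2\pi)^{-1}\nabla^2u=\lim\pi^{-1}\partial_{\bar w}G_\epsilon$.
\end{proof}

\subsection{Deficit of the determinant}
With $s_k=s_k(J\Gamma-w)$, define
\[
F(\Gamma,w)=\prod_k\max(s_k,1/N),\qquad
\mathcal D(\Gamma,w)=\ln\frac{F(\Gamma,w)}{|\det(J\Gamma-w)|}\ge0 .
\]
On the event of Lemma~\ref{inter}, for $w\in\mathcal A_\tau$,
\[
|N^{-1}\ln F-U_\epsilon|\le\frac12\int_0^\infty\ln\Big(1+\frac{\epsilon^2}{a_1^2x^2}\Big)\d x+o(1)=\frac{\pi\epsilon}{2a_1}+o(1).
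\]
Together with Lemma~\ref{reg}, this gives $|u_\epsilon-u|\le C\epsilon$ on $\mathcal A_\tau$, and then
\begin{equation}\label{unif}
\sup_{\Gamma\in\mathscr G,\,w\in\mathcal A_\tau}|N^{-1}\ln F(\Gamma,w)-u(\nu_\Gamma,w)|\to0\quad\text{in probability.}
\end{equation}

\begin{lemma}\label{deficit}
Given $\delta$, there is $\tau\in(0,1/(R+1))$ with the following property. Suppose that $\|Y\|\le C_0$ and that the supremum in Eq.~\eqref{unif} is at most $\tau$. Then each exceptional state $r$ satisfies $\mathcal D(\Gamma_r,w)\ge\tau N$ on a subset of area at least $\tau$ of
\[
\Omega=\{w:|w|\le R+1,\ \Im w\ge\tau\}.
\]
\end{lemma}

\begin{proof}
Consider two probability measures on the disk $|w|\le R$ at distance more than $\delta$. We claim that, for some $\tau=\tau(\delta)$, their potentials differ by more than $2\tau$ on a subset of $\Omega\cup\bar\Omega$ of area at least $2\tau$, where $\bar\Omega$ is the reflection of $\Omega$ in the real axis.

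Otherwise there is a sequence of such pairs whose potential difference tends to zero in measure on $|w|\le R+1$. The potentials are bounded in $L^2$ there, so the difference tends to zero in $L^1$. Taking Laplacians contradicts the lower bound on the distance.

Apply the claim to $\mu_r$ and $\rho_{\nu_r}$, whose potentials are $N^{-1}\ln|\det(J\Gamma_r-w)|$ and $u(\nu_r,w)$. Finally, use $\mathcal D(\Gamma_r,\bar w)=\mathcal D(\Gamma_r,w)$.
\end{proof}

\section{Derivatives of the determinant with respect to the gains}\label{appC}
\subsection{Cuts of the network}
\begin{lemma}\label{cut}
There is $a_2>0$ such that, with probability tending to one, every block $J_{SS^c}$ has at least $a_2\min(|S|,|S^c|)$ singular values larger than $a_2$.
\end{lemma}

\begin{proof}
Let $|S|=m\le N/2$. The other case follows by transposition. By (H2), $\|X\|_\HS^2\ge aN$. Apply Eq.~\eqref{HW} first with $B=X$, and then, conditionally on $Y_S$, to the columns in $S^c$ with $B=X^\T Y_S$. On $\|Y\|\le C_0$, this gives $\|J_{SS^c}\|_\HS^2\ge am$ except with probability $8e^{-amN}$. There are at most $N^m$ sets of size $m$, so the bound holds for all $S$ at once. The claim follows because $J_{SS^c}$ has rank at most $m$ and norm at most $R$.
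\end{proof}

We now fix $\tau$ from Lemma~\ref{deficit}. Let $\mathcal E_N$ be the event on which the hypotheses of that lemma and the conclusions of Lemmas~\ref{inter} and~\ref{cut} hold. Then $\Pr(\mathcal E_N)\to1$. In the rest of this appendix the patterns are fixed in $\mathcal E_N$, and $w\in\mathcal A_\tau$. Write
\[
f(\Gamma)=\det(J\Gamma-w).
\]
This polynomial is affine in each gain, and $f(0)\ne0$.

\subsection{Absence of zeros bounds the resolvent}
The first step below is a weak form of Rump's cycle inequality~\cite{Rump}, and the second is the classical diagonal scaling by cycle products~\cite{FP}. We include both proofs.

\begin{lemma}\label{zero}
Let $\Gamma'$ be a complex diagonal matrix with $\|\Gamma'\|\le2$. Suppose that $f(\Gamma'+\Delta)\ne0$ for all complex diagonal $\Delta$ with $\|\Delta\|\le N^{-6}$. Then $\|(J\Gamma'-w)^{-1}\|\le e^{C\ln^2N}$.
\end{lemma}

\begin{proof}
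Put $Z=(J\Gamma'-w)^{-1}J$. The hypothesis says that $\det(1+\Delta Z)\ne0$ for all these $\Delta$.

\emph{Cycles.} Consider a cycle of distinct indices $i_1,\dots,i_n,i_{n+1}=i_1$, with $n\ge1$. Let $\lambda$ be the geometric mean of the numbers $|Z_{i_li_{l+1}}|$. We claim that $\lambda\le N^7$.

Suppose not. Choose a vector $x$ supported on the cycle, with nonzero moduli satisfying $|Z_{i_li_{l+1}}x_{i_{l+1}}|=\lambda|x_{i_l}|$, and with independent uniform phases. Condition on all phases except that of $x_{i_{l+1}}$. A disk of radius $1/N$ contains at most a fraction $1/(2N)$ of the unit circle, so
\[
\Pr\big(|(Zx)_{i_l}|<\lambda|x_{i_l}|/N\big)\le1/(2N).
\]
Some choice of phases therefore avoids all $n$ of these events. Set $\Delta_{ii}=-x_i/(Zx)_i$ on the cycle and $\Delta_{ii}=0$ elsewhere. Then $(1+\Delta Z)x=0$ and $\|\Delta\|\le N/\lambda<N^{-6}$, a contradiction.

\emph{Scaling.} Give the directed edge $(i,j)$ the weight $N^{-7}|Z_{ij}|$. Let $\theta_i$ be the largest product of weights along a walk starting at $i$, the empty walk having product one. Cycles have product at most one, so $1\le\theta_i<\infty$. By definition,
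\begin{equation}\label{scale}
|Z_{ij}|\le N^7\theta_i/\theta_j .
\end{equation}

\emph{Cuts.} Let $S_n=\{i:\theta_i<N^{9n}\}$. By Eq.~\eqref{scale}, the block of $Z$ with rows in $S_n$ and columns in $S_{n+1}^c$ has norm at most $1/N$. For $x$ supported on $S_{n+1}^c$, put $y=x-\Gamma'Zx$. The definition of $Z$ gives $Jy=-wZx$. Hence
\[
\|x\|\le\|y\|+2\|Zx\|\le C\|y\|,\qquad
\|y_{S_n}\|+\|(Jy)_{S_n}\|\le C\|x\|/N .
\]
It follows that the map $x\mapsto y_{S_n^c}$ is injective and that
\[
\|J_{S_nS_n^c}\,y_{S_n^c}\|\le C\|y_{S_n^c}\|/N .
\]
So $J_{S_nS_n^c}$ has norm less than $a_2$ on a subspace of codimension $|S_{n+1}|-|S_n|$. Lemma~\ref{cut} then implies
\[
|S_{n+1}|-|S_n|\ge a_2\min(|S_n|,|S_n^c|).
\]
Once $S_n$ is nonempty, it grows geometrically until it contains half of the indices, and then its complement shrinks geometrically. This takes at most $C\ln N$ steps. Thus $\max\theta_i/\min\theta_i\le N^{C\ln N}$, and Eq.~\eqref{scale} gives $\|Z\|\le e^{C\ln^2N}$. Finally, $(J\Gamma'-w)^{-1}=(Z\Gamma'-1)/w$.
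\end{proof}

\subsection{A large derivative at every state}
Write $\partial_S=\prod_{i\in S}\partial/\partial g_i$.

\begin{lemma}\label{der}
For every $\Gamma\in\mathscr G$ there is a set $S$ such that
\[
|S|\le Ck_0\ln N,\qquad|\partial_Sf(\Gamma)|\ge e^{-Ck_0\ln^2N}F(\Gamma,w).
\]
\end{lemma}

\begin{proof}
Put $F=F(\Gamma,w)$. On the complex polydisk of radius $N^{-2}$ about $\Gamma$, each singular value of $J\Gamma-w$ moves by at most $RN^{-2}$. Hence $|f|\le CF$ there, and Cauchy's estimate gives
\begin{equation}\label{cauchy}
|\partial_Sf(\Gamma)|\le CFN^{2|S|}.
\end{equation}

Let $\Gamma'$ maximize $|f|$ on the closed polydisk of radius $N^{-4}$ about $\Gamma$, and call the maximum $f_*>0$. Since $f$ has degree at most $N$, we have $|f|\le ef_*$ when this polydisk is dilated by the factor $1+1/N$. The Schwarz lemma on complex lines through $\Gamma'$ then gives
\[
|f(\Gamma'+\Delta)-f(\Gamma')|\le(e+1)f_*N^5\|\Delta\|<f_*\qquad\text{for }\|\Delta\|\le N^{-6}.
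\]
Thus Lemma~\ref{zero} applies at $\Gamma'$, and all singular values of $J\Gamma'-w$ are at least $e^{-C\ln^2N}$. For $k\ge k_0$, Lemma~\ref{inter} gives $s_k(J\Gamma-w)\ge1/N$, and therefore
\[
s_k(J\Gamma'-w)\ge(1-RN^{-3})\,s_k(J\Gamma-w).
\]
Multiplying these bounds yields $f_*\ge e^{-Ck_0\ln^2N}F$.

On the other hand, Taylor's formula and $\sum_SN^{-|S|}\le e$ give
\[
f_*\le\sum_S|\partial_Sf(\Gamma)|N^{-4|S|}\le e\max_S|\partial_Sf(\Gamma)|N^{-3|S|}.
\]
The maximizing set satisfies the claimed lower bound. Comparison with Eq.~\eqref{cauchy} gives $N^{|S|}\le e^{Ck_0\ln^2N}$, which bounds its size.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
Let $r$ be uniform in a cube as in the theorem, with center $\bar r$. The gains are then independent. The density of $\tanh r_i$ is at most $Ce^{2|\bar r_i|}/\eta$. For $x\in\C$ and $y^2=1-x$, we have $|g_i-x|=|\tanh r_i-y|\,|\tanh r_i+y|$. By the Cauchy--Schwarz inequality,
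\begin{equation}\label{neg}
\E|g_i-x|^{-1/4}\le\sup_{y\in\C}\E|\tanh r_i-y|^{-1/2}\le C\eta^{-1/2}e^{|\bar r_i|}.
\end{equation}

Fix $S$ with $|S|\le Ck_0\ln N$, and condition on the gains outside $S$. They determine $\partial_Sf$, which we suppose to be nonzero. For $i\in S$ we can write $f=(g_i-x)\,\partial_if$ almost surely, where neither $x$ nor $\partial_if$ depends on $g_i$. Integrate over $g_i$ using Eq.~\eqref{neg}, and repeat with $\partial_if$ in place of $f$. This gives
\[
\E\Big|\frac{f}{\partial_Sf}\Big|^{-1/4}\le(C\eta^{-1/2})^{|S|}e^{\sqrt{|S|}\,\|\bar r\|}=e^{o(N)},
\]
because $|S|\le C\sqrt N\ln^2N$, $\ln(1/\eta)\le N^\beta$ and $\|\bar r\|\le N^{2/3}$.

There are only $e^{o(N)}$ such sets $S$. Lemma~\ref{der} and Markov's inequality therefore show that, for each fixed $\theta>0$,
\begin{equation}\label{ball}
\Pr\big(\mathcal D(\Gamma_r,w)\ge\theta N\big)\le e^{-\theta N/4+o(N)},
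\end{equation}
uniformly over the cubes and over $w\in\mathcal A_\tau$. Take $\theta=\tau$ and integrate over $w\in\Omega$. By Lemma~\ref{deficit}, the fraction of exceptional states is at most
\[
(|\Omega|/\tau)\,e^{-\tau N/4+o(N)}\le e^{-\tau N/5}.
\]
This proves the theorem. Neither $\mathcal E_N$ nor the constant $\tau/5$ depends on $\beta$. \qed

\section{Transport by the dynamics}\label{appD}
We prove Corollary~\ref{cor}. Choose $\beta<\beta'<1/2$ and tile $\R^N$ by cubes of side $\eta=e^{-N^{\beta'}}$. Theorem~\ref{main} applies to the tiles with center of norm at most $N^{2/3}$.

(a) Let $\varphi_t$ be the flow of Eq.~\eqref{dyn}. Its vector field $v$ is $C$-Lipschitz, and $\operatorname{div}v=-N+\sum_iJ_{ii}\Phi'(r_i)$ is $C\sqrt N$-Lipschitz. By Liouville's formula, the density $p_t$ of $r(t)$ satisfies
\[
\ln p_t(r)=\mathrm{const}-\frac{\|\varphi_{-t}(r)-r_0\|^2}{2\sigma^2}-\int_0^t\operatorname{div}v(\varphi_{-s}(r))\,\d s .
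\]
Except with probability $e^{-aN}$ we have $\|z\|\le2\sqrt N$, and then $\|r(t)\|\le N^{3/5}+C\sqrt N$. Consider a tile that is reached from such a $z$. Its preimages up to time $t$ have diameter at most $e^{Ct}\eta\sqrt N$. Since $t\le N^\beta$ and $\sigma\ge e^{-N^\beta}$, the function $\ln p_t$ varies by at most one on the tile. Theorem~\ref{main} bounds the conditional probability of an exceptional state in the tile by $e^{1-\tau N/5}$. Summing over tiles proves (a).

(b) It\^o's formula gives $\E\|r(t)\|^2\le CN$ at all times, and also under the stationary law. Put $s=\sigma^2/N^2$. By Girsanov's theorem, the relative entropy of the path on $[t-s,t]$ with respect to the path without drift is
\[
\frac1{2\sigma^2}\int_{t-s}^t\E\|v(r(t'))\|^2\,\d t'\le\frac CN .
\]
By Pinsker's inequality, the law of $r(t)$ is within $CN^{-1/2}$ in total variation of the law of $r(t-s)+(\sigma^2/N)z$. Also, $\|r(t-s)\|\le N^{3/5}$ except with probability $CN^{-1/5}$. Apply (a) at time zero with exponent $\beta'$.

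(c) Let $p$ be the density of $I+\sigma z$. By the area formula and Sard's theorem, the mean number of fixed points in a Borel set $\mathcal B$ is
\[
\int_{\mathcal B}|\det(J\Gamma_r-1)|\;p\big(r-J\Phi(r)\big)\,\d r .
\]
The region $\|r\|>N^{2/3}/2$ contributes at most $C^Ne^{-aN^{4/3}}$. The total is at least one, by Brouwer's theorem.

On a tile meeting the remaining ball, $\ln p(r-J\Phi(r))$ and $\ln F(\Gamma_r,1)$ each vary by at most one. The determinant is at most $F(\Gamma_r,1)$ everywhere. By Eq.~\eqref{ball} with $w=1$, it is at least $e^{-\tau N/10}F(\Gamma_r,1)$ on half of the tile. So the exceptional states carry at most a fraction $2e^{2-\tau N/10}$ of the integral over each tile. \qed

\section{Patterns with a density}\label{appE}
An exceptional state makes $J\Gamma_r-w$ nearly singular at many points $w$. We show that these are many independent conditions on the patterns. The difficulty is that each pattern entry occurs on both sides of $Y^\T XY$, so only a symmetric part of each perturbation acts.

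\subsection{Rank of symmetric perturbations}
\begin{lemma}\label{rank}
Let $u,v$ be complex $N\times m$ matrices whose $m$ singular values lie in $[1/L,L]$, and let $\mathcal P\subset\{1,\dots,m\}^2$. The map $W\mapsto((u^\T Wv)_{il})_{(i,l)\in\mathcal P}$, defined on complex symmetric matrices, has at least $|\mathcal P|/2$ singular values larger than $(NL)^{-C}$.
\end{lemma}

\begin{proof}
The transposed map is $\Psi/2$, where $\Psi(Z)=uZv^\T+vZ^\T u^\T$ and $Z$ is supported on $\mathcal P$. Append to $u$ an orthonormal basis of the orthogonal complement of its range. This gives a square matrix $\Theta$ with $\|\Theta^{\pm1}\|\le L$. Put $\tilde Z=\Theta^{-1}uZv^\T\Theta^{-\T}$, so that
\[
\Theta^{-1}\Psi(Z)\Theta^{-\T}=\tilde Z+\tilde Z^\T .
\]
Let $B=\diag(1,2,\dots)$, of the appropriate size. Replacing $Z$ by $BZ$ preserves its support and replaces $\tilde Z$ by $B\tilde Z$. Moreover,
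\[
(B\tilde Z+\tilde Z^\T B)_{il}-l(\tilde Z+\tilde Z^\T)_{il}=(i-l)\tilde Z_{il},\qquad
(\tilde Z+\tilde Z^\T)_{ii}=2\tilde Z_{ii}.
\]
Hence
\[
\|Z\|_\HS\le CNL^6\big(\|\Psi(Z)\|_\HS+\|\Psi(BZ)\|_\HS\big).
\]
A subspace of dimension larger than $|\mathcal P|/2$ contains both $Z$ and $BZ$ for some $Z\ne0$. So $\Psi$ cannot have norm at most $2(NL)^{-C}$ on such a subspace when $C$ is large.
\end{proof}

\subsection{Small singular values at many points}
\begin{lemma}\label{many}
Fix $\Gamma\in\mathscr G$, $1\le k\le N/2$ and $5\le K\le N$. Fix points $w_1,\dots,w_K\in\Omega$ at mutual distance at least $N^{-2}$. Put $q=\lceil Kk^2/2\rceil$, and let $0<\varepsilon\le N^{-C_1K}$ for a sufficiently large constant $C_1$. Define
\[
\mathcal B=\{\|Y\|\le C_0,\ s_k(J\Gamma-w_j)\le\varepsilon\text{ for all }j\}.
\]
Then, for deterministic $h,x\in\R^N$ with $x\ne0$,
\begin{align}
\Pr(\mathcal B)&\le(M\varepsilon N^C)^qN^{CKq},\label{m1}\\
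\Pr\big(\mathcal B,\ \|Jh-x\|\le\varepsilon\|x\|\big)&\le(M\varepsilon N^C)^{q+N-1}N^{CKq}.\label{m2}
\end{align}
\end{lemma}

\begin{proof}
We prove Eq.~\eqref{m2}. For Eq.~\eqref{m1}, take $h=0$ and omit the coordinates involving $x$.

\emph{Coordinates.} We use the maximal volume principle~\cite{GT}. Almost surely $A=J\Gamma-w_j$ is invertible. Choose a submatrix $A_{22}$ of order $N-k$ with the largest absolute determinant. After permuting rows and columns, put
\[
E_j=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad
V_j=\binom{1}{-A_{22}^{-1}A_{21}},\qquad
U_j^\T=(1,\,-A_{12}A_{22}^{-1}).
\]
We regard the rows of $U_j$ and $V_j$ as returned to their original order. By Cramer's rule their entries have modulus at most one, so their singular values lie in $[1,N]$. The matrices $AV_j$ and $U_j^\T A$ consist of $E_j$ and zeros. The derivative of $E_j$, with the choice of submatrix held fixed, is $\dot E_j=U_j^\T\dot AV_j$.

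Each entry of $E_j$ equals $\pm\det A'/\det A_{22}$ for a submatrix $A'$ of order $N-k+1$. By maximality, the entries of $A'^{-1}$ are at most $|\det A_{22}/\det A'|$. By interlacing, $s_1(A')\le\varepsilon$. Hence all entries of $E_j$ have modulus at most $N\varepsilon$.

There are at most $N^{2kK}$ choices of the submatrices. Fix one, and consider the real rational map
\[
\mathcal F(Y)=\big(E_1,\dots,E_K,\ (Jh-x)/\|x\|\big),
\]
with real and imaginary parts as separate coordinates. On the event in question, all its coordinates are at most $N\varepsilon$ in absolute value.

\emph{Independent approximate eigenvectors.} Put $w_{K+j}=\bar w_j$, $U_{K+j}=\bar U_j$ and $V_{K+j}=\bar V_j$. Define
\[
u=[U_1,\dots,U_{2K}],\qquad v=[\Gamma V_1,\dots,\Gamma V_{2K}].
\]
The $j$th blocks satisfy the eigenvector equations of $\Gamma J^\T$ and $\Gamma J$, respectively, with eigenvalue $w_j$ and error at most $N^2\varepsilon$. The singular values of $\Gamma V_j$ are bounded below by a constant, because $J\Gamma V_j=w_jV_j+O(N^2\varepsilon)$.

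Let $p_j$ be the Lagrange polynomials for the $2K$ nodes. Their coefficients are at most $N^{CK}$. Consequently,
\[
\|p_j(\Gamma J)\|\le N^{CK},\qquad\|(p_j(\Gamma J)-\delta_{jl})\Gamma V_l\|\le N^{CK}\varepsilon .
\]
Applying $p_j(\Gamma J)$ to a combination of the columns of $v$ isolates its $j$th block. For large $C_1$, all singular values of $v$ are therefore at least $N^{-CK}$. The same argument applies to $u$.

\emph{Directions that move the $E_j$.} Let $\Pi$ be the orthogonal projection onto the complement of $h$ and $\Gamma Jh$. For a real symmetric $W$ with $W=\Pi W\Pi$, take $\dot Y=Y\Gamma W$. Then $\dot J=W\Gamma J+J\Gamma W$, so
\begin{equation}\label{var}
\dot Jh=0,\qquad\dot E_j=2w_jU_j^\T W\Gamma V_j+O(N^C\varepsilon\|W\|_\HS).
\end{equation}

By interlacing, $\Pi u$ has $2Kk-2$ singular values at least $N^{-CK}$. Keep $2Kk-2$ of its columns with the largest Gram determinant. This determinant is at least $(2Kk)^{-2}$ times the product of the largest $2Kk-2$ squared singular values. Interlacing then shows that the retained matrix has least singular value at least $N^{-CK}$. Do the same for $\Pi v$.

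Apply Lemma~\ref{rank} to the retained columns, with $\mathcal P$ the set of pairs that belong to the same block. Since $|\mathcal P|\ge2Kk^2-4k\ge2q$, the map
\[
W\mapsto(2w_jU_j^\T\Pi W\Pi\Gamma V_j)_{j\le2K}
\]
has $q$ singular values at least $N^{-CK}$. Up to a unitary change of coordinates and a factor $\sqrt2$, this map is the complexification of the real map with $j\le K$. The real map therefore has the same property. The error in Eq.~\eqref{var} is negligible for large $C_1$, and $\|\dot Y\|_\HS\le C_0\|W\|_\HS$. We obtain a $q$-dimensional space of directions on which $\dot Jh=0$ and
\[
\|(\dot E_j)_{j\le K}\|_\HS\ge N^{-CK}\|\dot Y\|_\HS .
\]

\emph{Directions that move $Jh$.} Put $y=XYh$. Then $\|y\|\ge\|Jh\|/C_0\ge\|x\|/2C_0$. For $e\perp h$, the direction $\dot Y=ye^\T$ gives $\dot Jh=\|y\|^2e$. Hence $\|\dot Jh\|/\|x\|\ge\|\dot Y\|_\HS/2C_0$ on a space of dimension $N-1$.

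\emph{Change of variables.} Put $n=q+N-1$. On the two families of directions, the derivative of $\mathcal F$ is block triangular. The product of its $n$ largest singular values is thus at least $N^{-CKq}C^{-N}$. It has at most $N^{Cn}$ minors of order $n$. By the Cauchy--Binet formula, one of them has modulus at least $N^{-CKq-Cn}$.

Fix the corresponding $n$ coordinates of $\mathcal F$ and $n$ entries of $Y$, and condition on the other entries. We obtain a rational map of $\R^n$ whose numerators and denominators have degree at most $4N$. By B\'ezout's theorem, each value has at most $(4N)^n$ preimages with nonzero Jacobian. The area formula bounds the volume of the relevant set by
\[
(4N)^n(2N\varepsilon)^nN^{CKq+Cn}.
\]
The joint density of the $n$ entries is at most $(M\sqrt N)^n$. Summing over the choices of submatrices and minors proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{dens}}
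Suppose that $\mathcal E_N$ occurs and that $r$ is exceptional. By Lemma~\ref{inter}, only the indices $k<k_0$ contribute to $\mathcal D$. Put
\[
\ell_k=\frac{\tau N}{k\ln N},\qquad\text{so that}\qquad\sum_{k<k_0}\ell_k<\tau N .
\]
By Lemma~\ref{deficit}, there is $k<k_0$ such that $s_k(J\Gamma_r-w)\le e^{-\ell_k}$ on a subset of $\Omega$ of area at least $1/N$. It suffices to treat each $k$ separately. Write
\[
\ell=\ell_k,\qquad\varepsilon=e^{-\ell},\qquad K=\lfloor\ell/(C_2\ln N)\rfloor,
\]
where $C_2$ is a large constant. Since $\ell\ge\tau\sqrt N/(2\ln^2N)$, we have $K\to\infty$ and $\ln M=o(\ell)$. Lemma~\ref{many} applies with $N\varepsilon$ in place of $\varepsilon$. For large $C_2$, its two bounds are at most
\[
\varepsilon^{2q/3}\qquad\text{and}\qquad\varepsilon^{2q/3}(M\varepsilon N^C)^{N-1},
\]
and
\begin{equation}\label{gain}
q\ell\ge Kk^2\ell/2\ge aN^2/\ln^3N .
\end{equation}

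The $K$-tuples in the above subset of $\Omega$ that are separated by $N^{-2}$ have volume at least $(2N)^{-K}$. By Fubini's theorem and Markov's inequality, we may therefore fix $w_1,\dots,w_K$ at the cost of a factor $(CN)^K$. For a deterministic state, the resulting bound is $(CN)^K\varepsilon^{2q/3}\le\varepsilon^{q/2}$. With Eq.~\eqref{gain}, this proves (a).

For (b), let $r$ be a fixed point and put $x=r-I=J\Phi(r)$, so that $\|x\|\le R\sqrt N$. If $\|x\|\le\varepsilon$, then $\|\Gamma_r-\Gamma_I\|\le\varepsilon$. The event $\mathcal B$ then holds for the deterministic matrix $\Gamma_I$, with $N\varepsilon$ in place of $\varepsilon$, and the preceding bound applies.

Otherwise, cover the region $\varepsilon\le\|x\|\le R\sqrt N$ by dyadic shells. This gives a deterministic set of at most $CN(C/\varepsilon)^N$ nonzero points, one of which satisfies $\|x-x'\|\le\varepsilon\|x'\|$. With $h=\Phi(I+x')$, we have
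\[
\|Jh-x'\|\le(R+1)\varepsilon\|x'\|,\qquad s_k(J\Gamma_{I+x'}-w_j)\le N\varepsilon\quad\text{for all }j .
\]
By Eq.~\eqref{m2}, the total probability is at most
\[
(CN)^K\cdot CN(C/\varepsilon)^N\cdot\varepsilon^{2q/3}(M\varepsilon N^C)^{N-1}\le(MN^C)^N\varepsilon^{q/2-1}.
\]
Since $N\ln(MN^C)=O(N^{4/3})$ and $q\to\infty$, Eq.~\eqref{gain} proves (b). \qed

\end{document}
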